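# The numerical price of expected utility refinements in finite-horizon possibilistic Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qualitative possibilistic utilities can be refined by expected utilities, but the known transformations use doubly exponentially small numbers. We determine how far this can be avoided in sequential problems. Consider possibilistic Markov decision processes with horizon $h$, branching factor $b$ and a fixed number $k$ of nonzero degrees, and let the stochastic model use a fixed number $m\le k$ of copies of each state. If all policies of optimistic utility zero must receive the same value, the worst-case precision needed to refine optimistic utility is $\Theta(h^{\lceil k/m\rceil}\log b)$ bits. Without this requirement, the lower bound holds with $k-1$ in place of $k$. For unfoldings, in which the current copy is determined by the past, the precision is $\Theta(h^{k-m+1}\log b)$. For the lexicographic criterion $lmax(lmin)$ it is $\Theta(h^k\log b)$ with two copies, and no larger number of copies lowers this order. We also show that a published expected utility representation of $lmax(lmin)$ is incorrect, and we repair it.

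*Keywords:* Possibilistic Markov decision processes; Qualitative utilities; Big-stepped probabilities; Lower bounds

## 1. Introduction

Possibilistic decision theory [1] evaluates decisions on a finite ordinal scale, using only minima and maxima. It extends to decision trees and Markov decision processes (MDPs) [2,3], where it leaves many policies tied. For one-step problems, Fargier and Sabbadin [4] showed that ties can be broken by an expected utility (EU) built from big-stepped probabilities [5,6]; see [7] for Sugeno integrals. Ben Amor, El Khalfi, Fargier and Sabbadin [8] carried this construction over to finite-horizon problems and related it to their lexicographic criteria.

This link between qualitative and probabilistic decision is numerically expensive. With horizon $h$, branching factor $b$ and $k$ nonzero degrees, the transformation of [8] calls for on the order of $h^k\log b$ bits. The experiments of [8] show that it performs poorly, which its authors attribute to machine precision. One may hope that a better transformation exists, since the numbers could depend on the state and the stage, and states could be duplicated to record part of the past.

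The present paper gives matching upper and lower bounds for such transformations. We allow $m$ copies of each state. For fixed $k$ and $m$, as $h$ grows, the worst-case precision is as follows (the classes of models are defined in Section 2.3).

| Criterion to be refined | Stochastic models | Precision in bits |
|---|---|---|
| optimistic utility | unfoldings, $m\le k$ | $\Theta(h^{k-m+1}\log b)$ |
| optimistic utility | grounded models, $m\le k$ | $\Theta(h^{\lceil k/m\rceil}\log b)$ |
| $lmax(lmin)$ | all models, $m\ge2$ | $\Theta(h^{k}\log b)$ |

Thus the order of magnitude in [8] cannot be lowered by a grounded model on the original states. Each additional value of a deterministic memory saves one factor $h$, whereas a single random draw before the first decision divides the exponent by $m$. These results concern the representation of the ordering of policies. Finding one policy of maximal optimistic utility takes polynomial time [3].

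We know of no earlier lower bound of this kind for possibilistic models. The closest results elsewhere show that large weights are unavoidable in threshold gates and perceptrons [9,10] and in reweightings that preserve shortest paths [11,12]. As in those works, we force a chain of growing quantities. Here the chain must survive additional states and cancellations between utilities of opposite signs. For this we use the maximum-volume principle of numerical linear algebra [13–15].

Section 2 gives the definitions and a counterexample to Proposition 4 of [8]. Section 3 presents two transformations that save precision, and Section 4 proves that their orders are optimal. Section 5 treats the lexicographic criterion. All proofs are in the Appendix.

## 2. Background and problem statement

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

### 2.1. Possibilistic Markov decision processes

The scale is $L=\{1=\alpha_1>\dots>\alpha_k>\alpha_{k+1}=0\}$. We call $j$ the *level* of $\alpha_j$, so smaller levels are better. A possibilistic MDP of horizon $h\ge1$ consists of:

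- finite state sets $S_0=\{s_0\},S_1,\dots,S_h$;
- a finite set of actions for each non-final state;
- for each $s\in S_t$ with $t<h$ and each action $a$, a distribution $\pi(\cdot|s,a):S_{t+1}\to L$ that takes the value 1 and has at most $b$ nonzero entries, where $b\ge 2$;
- a utility function $u:S_h\to L$.

A *policy* $\delta$ selects an action in every non-final state. Its *trajectories* are the paths from $s_0$ to $S_h$ that follow $\delta$ through transitions of nonzero possibility. There are at most $b^h$ of them. A trajectory $\tau$ has a vector of entries $(\pi_1,\dots,\pi_h,u_\tau)$, and its *level* is the level of its least entry. The optimistic utility is

$$u_{opt}(\delta)=\max_{\tau\in\delta}\min(\pi_1,\dots,\pi_h,u_\tau).$$

The leximin order compares two vectors lexicographically after sorting each in increasing order. The criterion $lmax(lmin)$ of [8] lists the vectors of a policy from leximin-best to leximin-worst, and compares two lists at their first non-equivalent lines. It refines $u_{opt}$. We pad the shorter list with lines of zeros. This convention matters only for the upper bound in Section 5.

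We treat the optimistic criteria. On a scale closed under $\alpha\mapsto1-\alpha$, the pessimistic ones are obtained by replacing $u$ with $1-u$ and reversing all preferences.

### 2.2. Big-stepped transformations

The transformation of [8] applies one increasing function $\phi$ to all degrees and then normalizes each transition distribution. Up to the normalizing constants, it requires $\phi(\alpha_j)^{h+1}>b^h\phi(\alpha_{j+1})$. Proposition 3 of [8] shows that the resulting EU refines $u_{opt}$. Proposition 4 of [8] asserts that it also represents $lmax(lmin)$. This second assertion fails.

**Example 1.** Take $h=1$ and two actions, with outcomes written as (possibility, utility):

$$a:\ (1,1),\ (1,0.6);\qquad a':\ (1,1),\ (0.3,1).$$

The first lines tie, and the second lines make $a$ strictly better for $lmax(lmin)$. But every outcome of $a'$ has the top utility. Whatever the probabilities, $EU(a')=\phi(1)\ge EU(a)$.

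The proof in [8] omits the normalizing constants, and the failure occurs in exact arithmetic. We therefore study the refinement of $u_{opt}$ first, and return to $lmax(lmin)$ in Section 5.

### 2.3. Stochastic models, memory and precision

A *model with memory $m$* of a possibilistic MDP is a stochastic MDP in which every state is replaced by between 1 and $m$ *copies*, with the same stage and the same actions. The initial distribution, the transition probabilities between consecutive stages and the real utilities of the final copies are arbitrary. In particular, impossible transitions may receive positive probability.

A policy $\delta$ is run by playing $\delta(s)$ in every copy of $s$, which defines $EU(\delta)$. The model *refines* a criterion $\succeq$ if $\delta\succ\delta'$ implies $EU(\delta)>EU(\delta')$. Its *precision* for that criterion is

$$\log\frac{\max_\delta EU(\delta)-\min_\delta EU(\delta)}{\min_{\delta\succ\delta'}\big(EU(\delta)-EU(\delta')\big)},$$

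or 0 if there is no strict preference. Precision is invariant under positive affine changes of utility. It also bounds the length of the numbers in the model from below: if they are all multiples of $2^{-p}$ in $[0,1]$, the precision is at most $(h+2)p$.

We distinguish two classes of models.

- A model is *grounded* if all policies with $u_{opt}=0$ have the same EU. Every transformation with $\phi(0)=0$ gives a grounded model with memory 1.
- A model is an *unfolding* if it meets three conditions:
  1. It starts in a single copy of $s_0$.
  2. From a copy of $s$ under action $a$, at most one copy of each $s'$ has positive probability, and none does if $\pi(s'|s,a)=0$.
  3. Copies of final states of utility 0 have utility 0.

Unfoldings are grounded. They interpolate between an MDP and its decision tree.

Let $B(h,k,b,m)$ be the supremum, over possibilistic MDPs with parameters $h,k,b$, of the infimum precision of a grounded model with memory $m$ that refines $u_{opt}$. Define $B^{unf}$ in the same way for unfoldings, and $B^{lex}$ for arbitrary models that refine $lmax(lmin)$. In asymptotic statements $h\to\infty$, and the constants may depend on $k$ and $m$ but not on $b$.

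## 3. Saving precision by duplicating states

A minimum ignores repetitions of a degree, whereas a product is lowered by each of them. Since a degree can occur $h+1$ times, the logarithms of successive weights in [8] grow by a factor of about $h$. A first remedy is to remember the worst degree met so far, as long as it is among the $m$ best.

**Proposition 1.** *For $1\le m\le k$,*
$$B^{unf}(h,k,b,m)\le\big(m-1+(h+2)^{k-m}\big)\log(2b^{2h}).$$

In a decision tree, each node has only one reachable copy in an unfolding. Taking $m=k$ therefore gives precision $k\log(2b^{2h})$ on the tree itself, with numbers that depend on the path to each node.

A second remedy is to cut the scale into $m$ intervals and draw one of them at the start. Degrees above the interval are treated as 1 and degrees below it as 0. Each draw then has to separate only $\lceil k/m\rceil$ levels.

**Proposition 2.** *For $1\le m\le k$,*
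$$B(h,k,b,m)\le m\,(h+2)^{\lceil k/m\rceil-1}\log(2mb^{2h}).$$

## 4. Lower bounds on precision

### 4.1. A hard family of possibilistic MDPs

All our lower bounds use one family, with at most $b+1$ states per stage.

**Example 2.** For $n,g\ge1$, the MDP $M(n,g)$ has horizon $h=n+g+1$ and the following states.

- Each of the stages $1,\dots,h$ has a *dead* state. A non-final dead state leads only to the next one, and the final one has utility 0. Stage $h$ also has a *goal* of utility 1.
- Stages $0,\dots,n$ have *chain* states $s_0,\dots,s_n$. In $s_t$, for $t<n$, action $j\in[k+1]$ leads to $s_{t+1}$ with possibility $\alpha_j$ and to the dead state with possibility 1.
- Each of the stages $n+1,\dots,n+g$ has a layer of $b$ *switches*. The only action of $s_n$ leads to all switches of the first layer. In a switch, action *off* leads to the dead state. Action *on* leads to all switches of the next layer, or to the goal from the last layer. All these transitions have possibility 1.

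A policy is a pair $(x,z)$, where $x\in[k+1]^n$ is a word and $z$ is a setting of the switches. The *level* of a word is its largest letter. If $x$ has level $j$ and every layer has a switch on, then $u_{opt}(x,z)=\alpha_j$. If some layer is entirely off, then $u_{opt}(x,z)=0$.

The switches compute a conjunction of disjunctions, a classical hard function for perceptrons [16]. Their role is to force a multiplicative gap between levels.

Fix a model of $M(n,g)$ that refines $u_{opt}$. Subtract a constant from its utilities so that the largest EU among policies with $u_{opt}=0$ is 0. All other policies then have positive EU. Let $F(x)$ be the EU of the word $x$ with all switches on. For $x\in[k]^n$, define the *cost* $c(x)=-\log F(x)$. Let $\ell_j$ and $r_j$ be the least and greatest costs of a word of level $j$, and put $\gamma=g\log b$.

**Proposition 3.** *For every $x\in[k]^n$ there is a setting $z$, with one switch on in each layer, such that $EU(x,z)\le2^{-\gamma}F(x)$. Consequently,*

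$$\ell_{j+1}\ge r_j+\gamma\quad(1\le j<k),\qquad\text{precision}\ \ge\ r_k-\ell_1+\gamma. \tag{1}$$

### 4.2. Arbitrary stochastic models

It remains to show that some interval $[\ell_j,r_j]$ is long. At each stage of the chain, we split the levels into at most $m$ blocks. Within a block, an occurrence of a worse degree must lower the expected utility even if that degree has occurred before. These losses accumulate along the chain.

**Proposition 4.** *Let $n\ge3$, and assume $\eta=\gamma-\log(16m^2)>0$. Consider a model of $M(n,g)$ with memory $m$ that refines $u_{opt}$. Put $K=k$ if it is grounded. Otherwise assume $k\ge2$ and put $K=k-1$. With $d=\lceil K/m\rceil$, its precision is at least*

$$\eta\cdot\max\left\{\Big(1+\frac{n-1}{K-d+1}\Big)^{d-1},\ \ \frac14\,(n-1)^{K/m-2}\right\}.$$

The first term gives the exact order for a fixed scale. The second remains useful when the scale grows with the horizon.

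**Proposition 5.** *Let $1\le m\le k$.*

*(i) For fixed $k$ and $m$, $B(h,k,b,m)=\Theta(h^{\lceil k/m\rceil}\log b)$. If models need not be grounded and $k\ge2$, the worst-case precision is still $\Omega(h^{\lceil (k-1)/m\rceil}\log b)$.*

*(ii) Whenever $h\ge4\log k+16$, $B(h,k,b,m)\ge\frac14(h/2)^{k/m-2}$.*

Together with Proposition 2, this shows that for $b=2$ and $m\le k\le h$, the precision $B$ is polynomial in $h$ exactly when $k/m$ stays bounded. The obstruction already appears on small problems.

**Example 3.** Take ten nonzero degrees and $b=2$, as in the experiments of [8]. The MDP $M(4,5)$ has horizon 10 and 26 states. With $m=1$ we have $\eta=1$, so every model on these states that refines $u_{opt}$ has precision at least $4^8=65\,536$.

Double-precision numbers are multiples of $2^{-1074}$ of absolute value below $2^{1024}$. A model built from them has precision at most $11\cdot1074+1025=12\,839$. Hence no choice of double-precision probabilities and utilities on these states refines $u_{opt}$, even if expected utilities are then computed exactly.

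### 4.3. Unfoldings

An unfolding cannot guess which part of the scale will matter. Moreover, once two histories of different probabilities have reached the same copy, no later transition can compensate for the difference. This leads to a larger lower bound.

**Proposition 6.** *Let $1\le m\le k$, and assume $N_0=\lfloor(n-1)/3^{k-1}\rfloor\ge2$. Every unfolding of $M(n,g)$ with memory $m$ that refines $u_{opt}$ has precision at least $\gamma(N_0-1)^{k-m}$. For fixed $k$ and $m$, it follows that*
$$B^{unf}(h,k,b,m)=\Theta(h^{k-m+1}\log b).$$

For instance, with ten nonzero degrees and $b=2$, a second copy of each state lowers the order from $h^{10}$ to $h^9$ in an unfolding. Used to store a coin toss, it lowers the order to $h^5$.

## 5. Lexicographic comparisons and expected utility

The defect in Example 1 disappears if normalization is replaced by a loss of probability mass. We divide every transition weight by $b$ and send the remaining probability to absorbing states of utility 0. A second copy of each state suffices for this. The resulting model is as expensive as that of [8], and additional memory cannot lower the order of its precision.

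**Proposition 7.**

*(i) Every possibilistic MDP has a model with memory 2 whose EU represents $lmax(lmin)$ exactly, with precision at most $2(h+2)^{k-1}\log(2b^{2h})$.*

*(ii) Every model of $M(n,g)$ that refines $lmax(lmin)$, whatever its memory, has precision at least $\gamma\binom{n+k-1}{k-1}$.*

*Hence, for fixed $k$, $B^{lex}(h,k,b,m)=\Theta(h^k\log b)$ uniformly in $m\ge2$.*

## 6. Conclusion

The very small numbers in the transformation of [8] are unavoidable when the state space is kept. For optimistic utility, duplicating states lowers the precision, at rates that we have determined for grounded models and for unfoldings. For the lexicographic criterion, no amount of duplication improves on the order $h^k\log b$.

Two questions remain. For models that need not be grounded, our upper and lower exponents differ by one when $m$ divides $k-1$. For unfoldings, the constant in Proposition 6 deteriorates quickly with $k$, and it would be useful to have a bound that stays sharp when the scale grows with the horizon.

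## Appendix. Proofs of propositions

The upper bounds use the integers $\psi(1)=0$ and $\psi(a)=(h+2)^{a-2}$ for $a\ge2$. They satisfy

$$(h+1)\psi(a)<\psi(a+1). \tag{2}$$

Thus a sum of $h+1$ values of $\psi$ with largest argument $a$ lies in $[\psi(a),\psi(a+1))$. We set $\varepsilon^\infty=0$.

The lower bounds use the following decomposition, valid in every model at each stage $t<h$:

$$EU(\delta)=\sum_{s\in S_t}\ \sum_{\sigma\text{ copy of }s}p(\sigma)\,Q(\sigma,\delta(s)). \tag{3}$$

Here $p(\sigma)$ is the probability of reaching $\sigma$, and depends only on the decisions before stage $t$. The expected utility $Q(\sigma,a)$ of playing $a$ in $\sigma$ depends only on the decisions after stage $t$.

### Proof of Proposition 1

Index the copies by $\mu\in[m]$, and start with $\mu=1$. An entry of level $j\le k$, whether a transition possibility or the final utility, changes $\mu$ to $\mu'=\max(\mu,\min(j,m))$. It incurs the *penalty*

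$$w=\mu'-\mu+\psi(\max(1,j-m+1)).$$

Entries of level $k+1$ have penalty $\infty$. Let $\varepsilon=1/(2b^{2h})$. Transition probabilities are proportional to $\varepsilon^w$, and final utilities are equal to $\varepsilon^w$. This defines an unfolding. Entries of level 1 have penalty 0, so every normalizing constant lies in $[1,b]$.

A trajectory of level $j\le m$ has total penalty $j-1$. For $m<j\le k$, its total penalty lies in

$$[\,m-1+\psi(j-m+1),\ m-1+\psi(j-m+2)\,).$$

So a smaller level always gives a strictly smaller total penalty. All finite totals are integers below $W=m-1+(h+2)^{k-m}$.

Let $C(\delta)$ be the least total penalty of a trajectory of $\delta$. Then

$$b^{-h}\varepsilon^{C(\delta)}\le EU(\delta)\le b^h\varepsilon^{C(\delta)}.$$

If $u_{opt}(\delta)>u_{opt}(\delta')$, then $C(\delta)$ is finite and $C(\delta')\ge C(\delta)+1$. Hence

$$EU(\delta)-EU(\delta')\ge\tfrac12b^{-h}\varepsilon^{C(\delta)}\ge\varepsilon^{C(\delta)+1}\ge\varepsilon^W.$$

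All expected utilities lie in $[0,1]$, so the precision is at most $W\log(1/\varepsilon)$. ∎

### Proof of Proposition 2

Put $d=\lceil k/m\rceil$, $R=\psi(d+1)=(h+2)^{d-1}$ and $\varepsilon=1/(2mb^{2h})$. The model draws a copy index $i\in\{0,\dots,m-1\}$ uniformly and never changes it. With index $i$, an entry of level $j$ has penalty

$$w=\begin{cases}\psi(\max(1,j-id))&\text{if } j\le\min(k,(i+1)d),\\ \infty&\text{otherwise.}\end{cases}$$

Transition probabilities are proportional to $\varepsilon^w$, and final utilities are $\varepsilon^{iR+w}$. The normalizing constants lie in $[1,b]$. Policies with $u_{opt}=0$ have EU zero, so the model is grounded.

Define the total penalty of a trajectory under index $i$ as $iR$ plus the penalties of its entries. Suppose that its level is $j=id+a\le k$, with $1\le a\le d$. Its total penalty is:

- infinite under indices smaller than $i$;
- in $[iR+\psi(a),\,iR+\psi(a+1))$ under index $i$;
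- at least $(i+1)R$ under larger indices.

Its least total penalty thus lies in the interval of the second item. These intervals are disjoint, increase with $j$, and lie below $mR$.

Let $C(\delta)$ be the least total penalty over all indices and all trajectories of $\delta$. Then

$$\frac{\varepsilon^{C(\delta)}}{mb^h}\le EU(\delta)\le b^h\varepsilon^{C(\delta)}.$$

If $u_{opt}(\delta)>u_{opt}(\delta')$, then $C(\delta')\ge C(\delta)+1$. The difference of expected utilities is therefore at least $\varepsilon^{C(\delta)}/(2mb^h)\ge\varepsilon^{mR}$. As they lie in $[0,1]$, the precision is at most $mR\log(1/\varepsilon)$. ∎

### Proof of Proposition 3

Fix all decisions outside one layer. Let $e(Z)$ be the EU when $Z\subseteq[b]$ is the set of switches that are on in this layer. By (3), $e(Z)-e(\emptyset)$ is additive in $Z$. Also $e(\emptyset)\le0$, because that policy has $u_{opt}=0$. Hence

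$$\sum_{i=1}^b e(\{i\})=e([b])+(b-1)e(\emptyset)\le e([b]),$$

and $e(\{i\})\le e([b])/b$ for some $i$. Starting with all switches on and applying this to each layer in turn gives the setting $z$.

Let $x$ have level $j$ and cost $r_j$. The corresponding policy $(x,z)$ has optimistic utility $\alpha_j$ and EU at most $2^{-r_j-\gamma}$. If $j<k$, this EU exceeds $F(x')$ for every word $x'$ of level $j+1$, so $\ell_{j+1}\ge r_j+\gamma$.

If $j=k$, the policy $(x,z)$ is strictly preferred to a policy of EU zero. The denominator in the definition of precision is thus at most $2^{-r_k-\gamma}$. The numerator is at least $2^{-\ell_1}$. ∎

### Proof of Proposition 4

We begin with a form of the maximum-volume principle [13,14]. The device of penalizing the size of the submatrix is also used in [15].

**Lemma.** *Let $H$ be a finite nonnegative matrix of rank at most $m$. There is a nonincreasing function $\rho:(0,\infty)\to\{0,\dots,m\}$ with two properties:*

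*(a) $\rho(\lambda)\ge1$ if some entry of $H$ exceeds $\lambda$.*

*(b) If $\lambda<\mu$ and $\rho(\lambda)=\rho(\mu)\ge 1$, then for all $x,y$,*
$$H(x,y)\le\lambda+\frac{m^2}{\mu}\,\max_{y'}H(x,y')\,\max_{x'}H(x',y).$$

*Proof.* Let $V_\nu$ be the largest absolute value of a $\nu\times\nu$ minor, with $V_0=1$ and $V_\nu=0$ if there is no such minor. Let $\rho(\lambda)$ be the largest $\nu$ that maximizes $V_\nu/\lambda^\nu$. The maximum is at least 1, so $\rho(\lambda)\le m$. Property (a) is immediate. For $\lambda<\mu$, multiplying the two optimality inequalities gives $(\mu/\lambda)^{\rho(\lambda)-\rho(\mu)}\ge1$, so $\rho$ is nonincreasing.

For (b), let $\nu$ be the common value. Optimality gives $V_{\nu+1}/V_\nu\le\lambda$ and $V_{\nu-1}/V_\nu\le1/\mu$. Choose a $\nu\times\nu$ submatrix $A=H(I,J)$ with $|\det A|=V_\nu$. By Cramer's rule, the entries of $A^{-1}$ have absolute value at most $1/\mu$. The Schur complement

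$$H(x,y)-H(x,J)A^{-1}H(I,y)$$

vanishes if $x\in I$ or $y\in J$. Otherwise it is, up to sign, a minor of size $\nu+1$ divided by $\det A$. Its absolute value is therefore at most $\lambda$. Bounding the $\nu^2\le m^2$ terms of $H(x,J)A^{-1}H(I,y)$ gives (b). ∎

**Step 1: matrices of low rank.** Call $t\in[n-1]$ a *cut*. For $x\in[K]^t$ and $y\in[K]^{n-t}$, let $y^*$ be $y$ with its first letter replaced by $K+1$. Define

$$H_t(x,y)=F(xy)-F(xy^*).$$

The two policies differ only at $s_t$. By (3), $H_t$ is a sum, over the copies of $s_t$, of a function of $x$ times a function of $y$. Its rank is thus at most $m$.

If the model is grounded, then $F(xy^*)=0$. Otherwise $xy^*$ has level $k$ and $xy$ has a smaller level, so (1) and $\gamma\ge1$ give $0<F(xy^*)\le F(xy)/2$. In both cases,

$$F(xy)/2\le H_t(x,y)\le F(xy). \tag{4}$$

Let $\rho_t$ be the function given by the Lemma for $H_t$, and put $\lambda_j=2^{-r_j}/4$. These thresholds strictly decrease with $j$. By (4), the entry of $H_t$ for the word $1^n$ exceeds $\lambda_1$. Therefore

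$$1\le\rho_t(\lambda_1)\le\dots\le\rho_t(\lambda_K)\le m.$$

Grouping the levels $j$ by the value of $\rho_t(\lambda_j)$ partitions $[K]$ into at most $m$ intervals, the *blocks* of cut $t$. For $i<j$, let $N(i,j)$ be the number of cuts at which $i$ and $j$ share a block.

**Step 2: losses accumulate.** Put $\kappa=\log(16m^2)$, so that $\eta=\gamma-\kappa$. We claim that for $i<j\le K$,

$$r_j-\ell_j\ \ge\ N(i,j)\,(\ell_j-r_i-\kappa). \tag{5}$$

For $t\in[n]$, let $P_t=\max_{y\in[K]^{n-t}}F(j^ty)$, where $j^t$ is the letter $j$ repeated $t$ times. Every word containing $j$ has cost at least $\ell_j$. Hence

$$2^{-\ell_j}\ge P_1\ge\dots\ge P_n\ge2^{-r_j}. \tag{6}$$

Suppose that $i$ and $j$ share a block at cut $t$. Choose $y$, beginning with $j$, such that $F(j^ty)=P_{t+1}$. In $H_t$, the entries of row $j^t$ are at most $P_t$, and those of column $y$ are at most $2^{-\ell_j}$. By (4) and the Lemma,

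$$\tfrac12P_{t+1}\le H_t(j^t,y)\le\lambda_j+\frac{m^2}{\lambda_i}\,P_t\,2^{-\ell_j}.$$

By (6), $\lambda_j\le P_{t+1}/4$. It follows that $P_{t+1}\le16m^2\,2^{r_i-\ell_j}P_t$, that is,

$$\log(P_t/P_{t+1})\ge\ell_j-r_i-\kappa.$$

At every other cut, $\log(P_t/P_{t+1})\ge0$. Summing over all cuts and using (6) proves (5).

**Step 3: the first bound.** Every cut has a block of at least $d$ levels, and the first level of this block is at most $K-d+1$. So for some $i$, the levels $i,\dots,i+d-1$ share a block at no fewer than $N=(n-1)/(K-d+1)$ cuts.

For $i\le j\le i+d-1$, put $D_j=r_j-r_i+\eta>0$. If $j>i$, then (1) gives $\ell_j-r_i-\kappa\ge D_{j-1}$. With (5), we obtain

$$D_j=(r_j-\ell_j)+(\ell_j-r_i+\eta)\ge(N+1)D_{j-1}.$$

Since $D_i=\eta$, we have $D_{i+d-1}\ge\eta(N+1)^{d-1}$. By (1), the precision is at least $D_{i+d-1}$.

**Step 4: the second bound.** The precision is at least $\eta$, so we may assume $K>2m$. Put $q=n-1\ge2$ and $G_j=r_j-\ell_j+\eta\ge\eta$. For $3\le j\le K$, put $N_j=N(j-2,j)$. By (1), $\ell_j-r_{j-2}-\kappa\ge G_{j-1}$. Thus (5) gives

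$$G_j\ge N_jG_{j-1}. \tag{7}$$

A cut has at most $m-1$ boundaries between blocks. Each boundary separates $j-2$ from $j$ for at most two values of $j$, which are consecutive. This has two consequences.

- Counting over all cuts, $\sum_{j=3}^KN_j\ge q(K-2m)>0$.
- Considering cut 1 alone, the indices with $N_j=0$ lie in at most $m-1$ pairs of consecutive integers. So the indices with $N_j\ge1$ form at most $m$ intervals.

By concavity, $\log N_j\ge\frac{N_j-1}{q-1}\log q$ when $1\le N_j\le q$. Since $\log q\le q-1$,

$$\sum_{j:\,N_j\ge1}\log N_j\ \ge\ \frac{q(K-2m)-K}{q-1}\log q\ \ge\ (K-2m)\log q-2m.$$

On one of the intervals, the product of the $N_j$ is therefore at least $q^{K/m-2}/4$. By (7), its last index $j$ satisfies $G_j\ge\eta\,q^{K/m-2}/4$. By (1), the precision is at least $G_j$. ∎

### Proof of Proposition 5

(i) The upper bound is Proposition 2. For the lower bounds, take $g=\lfloor h/2\rfloor$ and $n=h-g-1$. For large $h$ we have $\eta\ge\gamma/2=\Omega(h\log b)$. The first term of Proposition 4 then gives $\Omega(h^{\lceil K/m\rceil}\log b)$.

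(ii) Use two switches per layer, $g=\lceil\log(32m^2)\rceil$ and $n=h-g-1$. Then $\eta\ge1$ and $g+2\le2\log k+8\le h/2$, so $n-1\ge h/2$. If $k>2m$, apply the second term of Proposition 4. Otherwise the claimed bound is below 1, and the first term suffices. ∎

### Proof of Proposition 6

**Prefixes and copies.** In an unfolding, policies with $u_{opt}=0$ have EU zero, and paths through dead states contribute nothing. A nonempty prefix $x\in[k]^t$ reaches exactly one copy $\sigma(x)$ of $s_t$ with positive probability. It reaches at most one by the definition of an unfolding, and at least one because $F(xy)>0$ for $y\in[k]^{n-t}$.

The copy $\sigma(xj)$ depends only on $\sigma(x)$ and $j$. Moreover, $F(xy)$ is the probability of reaching $\sigma(x)$, multiplied by a function of $\sigma(x)$ and $y$.

Extend the cost to prefixes by $c(x)=\min_{y\in[k]^{n-t}}c(xy)$. A prefix of level $j$ has cost in $[\ell_j,r_j]$, since it can be completed with the letter 1. The increment $c(xj)-c(x)$ is nonnegative. By the factorization of $F$, it depends only on $\sigma(x)$ and $j$.

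For a reachable copy $\sigma$ and a prefix $x$, define the *position* and the *lag*

$$\operatorname{pos}(\sigma)=\min\{c(x'):\sigma(x')=\sigma\},\qquad\operatorname{lag}(x)=c(x)-\operatorname{pos}(\sigma(x)).$$

Let $x'$ attain the position of $\sigma(x)$. Then $\sigma(x'j)=\sigma(xj)$ and $c(x'j)=c(xj)-\operatorname{lag}(x)$. Also $c(x'j)\ge\ell_j$. Hence

$$\operatorname{lag}(xj)\ge\operatorname{lag}(x),\qquad c(xj)-c(x)\ge\ell_j-\operatorname{pos}(\sigma(x)). \tag{8}$$

**The invariant.** Put $\ell_{k+1}=r_k+\gamma$. For $j=2,\dots,k+1$, we construct a nonempty prefix $x$ with letters below $j$, a number $\Delta>0$, an integer $v\ge1$, and a set $T$ of $3^{k+1-j}N_0$ cuts $t\ge|x|$, such that:

- (I) $\Delta\le\operatorname{lag}(x)+\gamma$;
- (II) for each $t\in T$, at least $v$ copies of $s_t$ have position at most $\ell_j-\Delta$.

For $j=2$, take the one-letter prefix $x=1$, $\Delta=\gamma$, $v=1$, and any $3^{k-1}N_0$ cuts. Property (II) holds because $\operatorname{pos}(\sigma(1^t))\le r_1\le\ell_2-\gamma$.

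To pass from $j\le k$ to $j+1$, write $|T|=3N$, so that $N\ge N_0\ge2$. For $t\in T$, let $x_t$ be $x$ extended to length $t$ with the letter $j$. Call $t$ *low* if $\operatorname{pos}(\sigma(x_t))\le\ell_j-\Delta$.

*Case 1: at least $N$ cuts are not low.* Keep $N$ of them. At each such cut, $\sigma(x_t)$ differs from the $v$ copies in (II). By (8) and (I),

$$\operatorname{pos}(\sigma(x_t))=c(x_t)-\operatorname{lag}(x_t)\le r_j-(\Delta-\gamma)\le\ell_{j+1}-\Delta.$$

The $v$ earlier copies also satisfy this bound. The invariant holds for $j+1$ with the same $x$ and $\Delta$, and with $v+1$ in place of $v$.

*Case 2: more than $2N$ cuts are low.* Let $t_1<\dots<t_N$ be the first $N$ low cuts, and keep $N$ cuts of $T$ after $t_N$. The prefix $x_{t_1}j$ has cost at least $\ell_j$. By (8), the letter appended at each of $t_2,\dots,t_{N-1}$ adds at least $\Delta$. Therefore

$$\ell_{j+1}\ge c(x_{t_N})\ge\ell_j+(N-2)\Delta. \tag{9}$$

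Put $\Delta'=(N-1)\Delta$. Since $t_N$ is low, (9) gives $\operatorname{lag}(x_{t_N})\ge\Delta'$. It also gives $\ell_j-\Delta\le\ell_{j+1}-\Delta'$. The invariant holds for $j+1$ with $x_{t_N}$, $\Delta'$ and the same $v$.

**Conclusion.** The final set $T$ is nonempty, so $v\le m$. Case 1 thus occurs at most $m-1$ times in the $k-1$ steps, and Case 2 at least $k-m$ times. The final value of $\Delta$ is therefore at least $\gamma(N_0-1)^{k-m}$.

All positions are at least $\ell_1$, so (II) gives $\Delta\le\ell_{k+1}-\ell_1=r_k-\ell_1+\gamma$. By (1), the precision is at least $\Delta$. Taking $g=\lfloor h/2\rfloor$ and $n=h-g-1$, and using Proposition 1, gives the order of $B^{unf}$. ∎

### Proof of Proposition 7

(i) Let $\varepsilon=1/(2b^{2h})$. The model starts in the first copy of $s_0$. Between first copies, a transition of level $j\le k$ has probability $\varepsilon^{\psi(j)}/b$, and an impossible transition has probability 0. The remaining probability goes to a second copy. Second copies lead only to second copies and have final utility 0. A final first copy whose qualitative utility has level $j\le k+1$ receives utility $\varepsilon^{\psi(j)}$.

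Let $w(\tau)$ be the sum of $\psi$ over the levels of the entries of $\tau$. Then

$$EU(\delta)=b^{-h}\sum_{\tau\in\delta}\varepsilon^{w(\tau)},\qquad w(\tau)\le h\psi(k)+\psi(k+1)<2(h+2)^{k-1}.$$

Leximin-equivalent vectors have the same $w$, so tied policies have the same EU.

Suppose that $\tau$ is leximin-better than $\tau'$. Let $j\ge2$ be the largest level whose multiplicities in the two vectors differ. It occurs less often in $\tau$, so by (2),

$$w(\tau')-w(\tau)\ge\psi(j)-(h+1)\psi(j-1)\ge1.$$

Now let $\delta\succ\delta'$, and cancel the equivalent initial lines of their lists. The next line of $\delta$ belongs to a trajectory $\tau$ that is leximin-better than every remaining trajectory of $\delta'$. Hence

$$EU(\delta)-EU(\delta')\ge b^{-h}\big(\varepsilon^{w(\tau)}-b^h\varepsilon^{w(\tau)+1}\big)\ge\varepsilon^{w(\tau)+1}.$$

As expected utilities lie in $[0,1]$, this proves both the representation and the bound on precision.

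(ii) The model also refines $u_{opt}$, so Proposition 3 applies. Choose one word of $[k]^n$ for each multiset of letters. There are $N=\binom{n+k-1}{k-1}$ such words. List them as $x^1,\dots,x^N$, in strictly decreasing leximin order of their vectors of degrees.

If $z$ has a switch on in every layer, the first line of $(x^i,z)$ consists of the degrees of $x^i$ and of entries equal to 1. So $(x^i,z)$ is strictly preferred, already at the first line, to $x^{i+1}$ with all switches on. Proposition 3 gives $F(x^{i+1})<2^{-\gamma}F(x^i)$.

A last application, to $x^N$, yields a policy of EU at most $2^{-N\gamma}F(x^1)$ that is strictly preferred to a policy of EU zero. The range of EU is at least $F(x^1)$, so the precision is at least $N\gamma$.

Taking $g=\lfloor h/2\rfloor$ and $n=h-g-1$ in (ii), together with (i), gives the order of $B^{lex}$. ∎
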